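# Active Detection with Shared Votes: A Square-Root Law for Independent Vote Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

An active detector shows candidate objects to an expert and uses the answers to choose further candidates. Feedback is useful because candidates supported by similar votes tend to be right or wrong together. Under general correlations, however, the optimal policy is hard to approximate. How much of the best possible yield of true detections can be obtained efficiently when the correlations come from the votes?

We study a model in which vote clusters have independent, unknown, nonnegative reliabilities with arbitrary finitely supported priors. Each of $n$ candidates combines the votes of at most $d$ clusters through a link such as the linear or noisy-OR link. We give one polynomial-time policy whose expected number of true detections, at every query budget, is within a factor $O(\sqrt{d\min\{d,\log n\}})$ of the Bayes-optimal policy for that budget. The factor does not depend on the number of clusters or on their priors, and the policy performs no posterior inference. The exponent is optimal: for every $\varepsilon>0$, a factor $O(d^{1/2-\varepsilon})$ on all instances would imply $\mathsf{NP}\subseteq\mathsf{BPP}$. The guarantee also applies to Bayesian linear bandits with Bernoulli rewards, sparse nonnegative features and such product priors.

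## 1. Introduction

In tasks such as locating orangutan nests in aerial photographs, a detector produces far more candidates than an expert can inspect. Its mistakes are also repetitive: if one kind of branch resembles a nest, it does so throughout the forest. Chen et al. (2014) proposed *active detection* to exploit this. They cluster the votes of a base detector and discount a whole cluster when a candidate it supports is rejected.

Their purpose is to obtain many true detections from few queries. Their guarantee concerns a surrogate, the cost of covering the votes, and their algorithm uses a factorial prior on the labels. If the labels really are independent, feedback cannot improve the expected number of true detections. A guarantee for that quantity has to account for the dependence that the clusters create.

We therefore give each cluster an unknown reliability and compete with the Bayes-optimal policy. Three features shape the problem:

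1. Clusters overlap. One query tests several clusters, and one cluster may influence every candidate, so the problem does not split into independent bandit arms.
2. A confirmation does not say which cluster was right. The posterior couples the clusters, and exact inference in two-layer networks of this kind is intractable in general (Cooper, 1990).
3. A confirmation is both the evidence and the reward.

The third feature lets us overcome the second. A policy that credits a confirmation to the wrong cluster wastes some queries, but it has also gained a detection, against which the waste can be charged. Balancing these two quantities produces a square root.

Write $d$ for the largest number of clusters voting for one of the $n$ candidates. For the model of Section 3, our contributions are:

- a submodular vote-coverage function that yields an upper bound on the detections of *every* adaptive policy;
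- a polynomial-time policy within $O(\sqrt{d\min\{d,\log n\}})$ of optimal at all budgets simultaneously, which is a constant factor for bounded $d$;
- a proof that the exponent $1/2$ cannot be lowered unless $\mathsf{NP}\subseteq\mathsf{BPP}$, using instances with $d$ polynomial in $n$; and
- for the noisy-OR link, a proof that an expert who explains each confirmation is worth a factor of $\sqrt d$ in the worst case, up to $O(\sqrt{\log n})$.

## 2. Related Work

**Detection via submodular optimization.** Barinova et al. (2012) formulate multiple object detection as submodular maximization. Chen et al. (2014) add expert feedback and analyze it through adaptive submodularity (Golovin & Krause, 2011). We take from them the clustered vote graph and the idea of covering it greedily. Our coverage function is different, and is derived from the expected number of detections.

**Active search.** Garnett et al. (2012) study the Bayesian problem of finding many positives within a budget. For general priors, Jiang et al. (2017) rule out efficient constant-factor approximation, and Jiang et al. (2019) prove an $\Omega(n^{0.16})$ lower bound for the cost version. Renders (2017) applies Thompson sampling to soft clusters. To our knowledge, no guarantee against the Bayes-optimal policy was known for arbitrarily overlapping clusters, even with $d=2$.

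**Bayesian bandits.** For independent arms, constant-factor approximations to the optimal finite-horizon reward are known (Farias & Madan, 2011; Guha & Munagala, 2013). These are the closest positive results. Their Bernoulli case corresponds to $d=1$, and we borrow from this literature the device of charging a price per query. Analyses of linear bandits (Rusmevichientong & Tsitsiklis, 2010; Russo & Van Roy, 2014) give additive regret bounds that grow with the dimension. Those bounds can be vacuous when clusters outnumber queries.

**Probing under correlations.** Approximation algorithms exist for cost minimization over $m$ explicit scenarios (Navidi et al., 2020), over noisy scenarios (Jia et al., 2024), and over separated mixtures of $m$ product distributions (Chawla et al., 2023). They enumerate the components. Written as such a mixture, our prior has exponentially many components in the number of clusters.

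## 3. Active Detection as a Bayesian Search Problem

**Motivating example.** Let the budget $B\ge4$ be even. Each of $B$ clusters supports $B$ candidates of its own. Independently for each cluster, these are all true with probability $1/B$ and all false otherwise. Another $B$ candidates are independently true with probability $2/B$. Ranking by probability finds two objects in expectation, even if the posterior is updated after every answer. Testing $B/2$ clusters once each and then pursuing a successful one finds $\Omega(B)$ objects. Thus a good policy must first cover promising clusters and then follow up.

**Votes, clusters and labels.** Let $\mathcal H$ be a set of $n\ge2$ hypotheses (candidates) and $\mathcal C$ a set of clusters. Let $w_{hc}\ge0$ be the total weight of the votes for $h$ that lie in cluster $c$. Each hypothesis has $w_{hc}>0$ for at most $d\geq 1$ clusters. A cluster may vote for any number of hypotheses.

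Cluster $c$ has a hidden *reliability* $\theta_c\ge0$. The reliabilities are independent, and their finitely supported distributions are part of the input. Given $\theta$, the labels $Y_h\in\{+1,-1\}$ are independent, with

$$
p_h:=\Pr(Y_h=+1\mid\theta)=\varphi\Big(\sum_c w_{hc}\theta_c\Big). \tag{3.1}
$$

The *link* $\varphi$ is any 1-Lipschitz function satisfying

$$
1-e^{-x}\le\varphi(x)\le\min\{1,x\}. \tag{3.2}
$$

The two extremes are the *noisy-OR* link and the *linear* link. A known baseline score for a hypothesis can be represented by a private cluster of constant reliability.

**The sequential decision problem.** A policy queries distinct hypotheses one at a time and sees each label immediately. Its *yield* at budget $B\le n$ is the expected number of positive labels among its first $B$ queries. Let $\mathsf{OPT}(B)$ be the largest yield of any policy, with no limit on computation.

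For the noisy-OR link we also consider richer feedback, in the spirit of Parkash & Parikh (2012). Here each cluster $c$ independently *fires* on $h$ with probability $1-e^{-w_{hc}\theta_c}$, and $Y_h=+1$ exactly when some cluster fires. An *explaining* expert reports which clusters fired, together with their exact reliabilities. Let $\mathsf{OPT}^+(B)\ge\mathsf{OPT}(B)$ be the optimal yield with this expert.

## 4. The Active Detection Policy

We define the coverage objective in Section 4.1 and use it to bound the optimum in Section 4.2. Section 4.3 gives the policy and the main theorem.

### 4.1. A Coverage Objective

Set

$$
a_{hc}=\min\{1,w_{hc}\theta_c\},\qquad X_h=\sum_c a_{hc},\qquad \mu_h=\mathbb E X_h,\qquad m_h=\min\{1,\mu_h\}.
$$

Call $h$ *heavy* if $\mu_h>1$ and *light* otherwise. We have

$$
\tfrac12\min\{1,X_h\}\le p_h\le\min\{1,X_h\},\qquad \mathbb E p_h\ge m_h/4. \tag{4.1}
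$$

The first part follows from (3.2). For the second, independence gives $\mathbb E\min\{1,X_h\}\ge1-\prod_c(1-\mathbb Ea_{hc})\ge1-e^{-\mu_h}\ge m_h/2$.

Fix an integer $1\le b\le n$. Let $P$ be the sum of the $b$ largest values $m_h$, which measures what passive detection achieves. We assume $P>0$, since otherwise there is nothing to find. Let the *list* $L_c$ contain the $b$ light hypotheses with the largest positive weights $w_{hc}$, or all of them if there are fewer, in decreasing order of weight.

For a price $\lambda>0$, define

$$
g_c=\sum_{h\in L_c}(a_{hc}-\lambda)_+,\qquad
F_\lambda(S)=\sum_c\mathbb E\Big[g_c\min\Big\{1,\sum_{h\in S}a_{hc}\Big\}\Big]. \tag{4.2}
$$

The first factor is the profit available from cluster $c$ if each query costs $\lambda$. The second is roughly the chance that $c$ produces a confirmation in $S$. Each expectation involves only one reliability, so $F_\lambda$ is easy to compute. It is monotone submodular, being a nonnegative combination of truncated sums.

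Let $S_\lambda$ be the set produced by $b$ steps of the greedy algorithm (Nemhauser et al., 1978).

**Lemma 1.** *If $\beta\ge1$ and $x\in[0,1]^{\mathcal H}$ satisfies $\sum_hx_h\le\beta b$, then*

$$
\sum_c\mathbb E\Big[g_c\min\Big\{1,\sum_hx_ha_{hc}\Big\}\Big]\le4\beta F_\lambda(S_\lambda).
$$

*Proof.* Write $S=S_\lambda$. Fix $c$ and $\theta_c$, let $f=\min\{1,\sum_{h\in S}a_{hc}\}$, and let $\delta_h$ be the increase in $f$ from adding $h\notin S$. Then

$$
\min\Big\{1,\sum_hx_ha_{hc}\Big\}\le2f+2\sum_{h\notin S}x_h\delta_h.
$$

This is immediate if $f\ge1/2$, and otherwise follows from $\delta_h\ge a_{hc}/2$. Multiply by $g_c$, take expectations and sum over $c$. By submodularity and the greedy rule, each remaining marginal gain of $F_\lambda$ is at most $F_\lambda(S)/b$. The total is therefore at most $(2+2\beta)F_\lambda(S)$. □

### 4.2. Coverage Bounds Every Policy

Put

$$
D=\min\{d,\,1+\lceil\ln n\rceil\},\qquad \rho=\big\lceil\sqrt{dD}\,\big\rceil .
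$$

**Lemma 2.** *If $\beta\ge1$ and $B\le\beta b$, then for every $\lambda>0$,*

$$
\mathsf{OPT}(B)\le11\beta^2\big(DP+\lambda Db+F_\lambda(S_\lambda)\big).
$$

*For the noisy-OR link, the same bound holds for $\mathsf{OPT}^+(B)$.*

The idea is that a policy cannot react to an unusually reliable cluster until that cluster has changed one of the answers. The chance of such a change is bounded by a fractional coverage of the cluster, with the same fractional solution serving all clusters. The proof is in Appendix A.1.

### 4.3. Active Detection: Seeds and Follow-up

Algorithm 1 works in epochs of doubling size. To *ask* a hypothesis means to query it, or to recall its label if it was queried before. Lines 3 and 4 use only answers that they themselves ask for in the current epoch.

---

**Algorithm 1** Active detection with shared votes

**Input:** weights $w_{hc}$ and the prior of each $\theta_c$.

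For $b=1,2,4,\dots$ up to $n$, run the following epoch.

1. *Passive step.* Ask the $b$ hypotheses with the largest $m_h$.
2. *Price.* Find the largest $\lambda\in\{2^jP/(Db):j=0,1,\dots\}$ with $F_\lambda(S_\lambda)\ge\lambda Db$. If there is none, end the epoch.
3. *Seeds.* Ask every hypothesis in $S_\lambda$. *Enlist* each cluster independently with probability $q=\lambda Db/(\rho F_\lambda(S_\lambda))$. A cluster is *active* if it is enlisted and votes for a positive seed. Set all counters $k_c=t_c=0$.
4. *Follow-up.* An active cluster is *eligible* if its list contains a hypothesis not yet asked in lines 3 and 4. Repeat $b$ times, or until no cluster is eligible:
   - choose an eligible $c$ with the largest *index* $(k_c+1)/(t_c+1)$;
   - ask the first such hypothesis in $L_c$;
   - increase $t_c$ by one, and increase $k_c$ by one if the answer is positive.

After the last epoch, query any remaining hypotheses.

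---

Since $F_\lambda=0$ for $\lambda\ge1$, line 2 examines polynomially many prices, and the algorithm runs in polynomial time. It needs neither the budget nor the link. The follow-up rule resembles the strategies for infinitely many arms that stay with an arm while it succeeds (Berry et al., 1997).

**Lemma 3.** *The expected number of positive hypotheses asked in an epoch is at least $P/4$. If line 2 finds a price $\lambda$, it is also at least $\lambda Db/(2^{15}\rho)$.*

Here is where the square root comes from. Put $V=\lambda Db$. The seeds produce at most $P$ confirmations in expectation, which activate at most about $dP/\rho$ clusters. Dismissing a useless cluster takes about $1/\lambda$ queries. This fits within $b$ queries when $P\lesssim V\rho/(dD)\approx V/\rho$. When $P$ is larger, the passive step already collects about $V/\rho$. The proof, in Appendix A.2, also handles rare clusters whose profit far exceeds $V$.

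**Theorem 4.** *In the model of Section 3, for every budget $1\le B\le n$, the yield of Algorithm 1 is at least*

$$
\frac{\mathsf{OPT}(B)}{C\sqrt{d\min\{d,\log n\}}},
$$

*where $C$ is an absolute constant. For the noisy-OR link this remains true with $\mathsf{OPT}^+(B)$ in place of $\mathsf{OPT}(B)$, although the algorithm sees only labels.*

*Proof.* Suppose $B\ge3$, and let $b$ be the largest power of two with $6b-3\le B$. The epochs up to $b$ use at most $6b-3$ queries, so they finish within the budget. Also $B\le12b$, so Lemma 2 applies with $\beta=12$.

If epoch $b$ finds a price $\lambda$, then $2\lambda$ fails the test in line 2. Lemma 2 at price $2\lambda$ gives $\mathsf{OPT}(B)=O(DP+\lambda Db)$. If no price is found, Lemma 2 at price $P/(Db)$ gives $\mathsf{OPT}(B)=O(DP)$. Since $D\le\rho$, Lemma 3 shows in both cases that $\mathsf{OPT}(B)$ is $O(\rho)$ times the yield.

For $B\le2$, take $b=1$. The first query yields at least $P/4$. If some hypothesis is heavy, then $P=1$ and we are done. Otherwise $g_c\le1$ implies $F_\lambda(S_\lambda)\le P$, and Lemma 2 at price $P/D$ gives $\mathsf{OPT}(B)=O(DP)$.

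The argument for $\mathsf{OPT}^+$ is identical. □

Replacing each arm of a bandit by $B$ identical hypotheses gives the following.

**Corollary 5.** *Consider a Bayesian linear bandit with horizon $B$ and $n$ arms, whose features $w_h$ are nonnegative and $d$-sparse. Suppose that rewards are Bernoulli with mean $\langle w_h,\theta\rangle\le1$, and that $\theta$ has independent, nonnegative, finitely supported coordinates. A policy running in time polynomial in $B$ and the input size earns an $\Omega\big(1/\sqrt{d\min\{d,\log(nB)\}}\big)$ fraction of the Bayes-optimal expected reward.*

## 5. Lower Bounds

We show that the square root is necessary in two senses. The first is computational.

**Theorem 6.** *Fix $0<\varepsilon<1/2$ and either the linear or the noisy-OR link. Suppose that a randomized polynomial-time policy, given the instance and the budget, always has yield $\Omega(\mathsf{OPT}(B)/d^{1/2-\varepsilon})$. Then $\mathsf{NP}\subseteq\mathsf{BPP}$.*

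The reduction hides one productive cluster among $B^2$. Its address can be read from hypotheses that are rarely true, but doing so within the budget requires a small set cover. The proof is in Appendix A.3.

The second bound is unconditional. With Theorem 4, it determines the worst-case value of explanations up to a factor $O(\sqrt{\log n})$.

**Proposition 7.** *For every $d\ge4$ there are a noisy-OR instance and a budget $B$ with $\mathsf{OPT}^+(B)=\Omega(\sqrt d)\cdot\mathsf{OPT}(B)$.*

*Proof.* Let $B=\lfloor\sqrt d\rfloor$. Take $d$ clusters with $\theta_c\sim\mathrm{Bernoulli}(1/d)$. Each votes with weight one for a common hypothesis and for $B$ private ones. With constant probability, the explanation for the common hypothesis names a cluster with $\theta_c=1$. Hence $\mathsf{OPT}^+(B)=\Omega(B)$.

Now fix a deterministic policy that sees only labels. For each value of the common label, the run in which all private answers are negative visits the private hypotheses of at most $B$ clusters. The policy can find a private positive only if one of these at most $2B$ clusters has $\theta_c=1$. Its yield is thus at most $1+B\cdot2B/d\le3$. □

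## 6. Conclusion

For independent vote clusters combined additively, greedy coverage followed by a simple success-rate rule approximates the Bayes-optimal yield at every budget. The loss is governed by the number of clusters per hypothesis, and its exponent $1/2$ is optimal unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

Our constant is large and has not been optimized, and we report no experiments. The objective counts every confirmed hypothesis once, so it assumes that duplicate candidates have been merged. The best ratio for fixed $d$, and the need for the factor $\sqrt{\log n}$, remain open.

## A. Proofs

Given $\theta$, the decision to query $h$ is independent of the answer at $h$. A policy that queries the random set $A$ therefore has yield $\mathbb E\sum_{h\in A}p_h$. We use this identity throughout.

### A.1. Proof of Lemma 2

Fix a policy with $|A|\le B$, and let $x_h=\Pr(h\in A)$. Since $x_h\le1$ and $\sum_hx_h\le\beta b$,

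$$
\sum_hx_hm_h\le\beta P. \tag{A.1}
$$

Hypotheses with $\mu_h=0$ contribute nothing to the yield and are ignored.

**Step 1: Few clusters are unusually strong at one hypothesis.** Call a light $h$ *crowded* if

$$
\sum_c\min\{1,a_{hc}/\mu_h\}>D.
$$

This is impossible if $D=d$. Otherwise, for any fixed $c$, crowding requires the terms other than $c$ to sum to more than $\ln n$. These terms are independent, lie in $[0,1]$, and have total mean at most one. The exponential of their sum has expectation at most $e^{e-1}<6$. The required event thus has probability at most $6/n$, and it is independent of $\theta_c$. Hence

$$
\mathbb E[X_h\mathbf 1\{h\text{ crowded}\}]\le6\mu_h/n,
$$

and crowded hypotheses contribute at most $6P$ to the yield.

At a light hypothesis that is not crowded, the terms with $a_{hc}\le\mu_h$ sum to at most $D\mu_h$. There are at most $D$ other terms, each bounded by $\lambda+(a_{hc}-\lambda)_+$. A heavy hypothesis has $p_h\le1=m_h$. By (A.1), the yield is therefore at most

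$$
6P+\beta DP+\lambda DB+\sum_c\mathbb EU_c,\qquad
U_c=\sum_{h\in A\text{ light}}(a_{hc}-\lambda)_+. \tag{A.2}
$$

The list $L_c$ holds the $b$ largest possible terms of this sum, so $U_c\le\beta g_c$ always.

**Step 2: A strong cluster must first change an answer.** We compare two runs that differ in one parameter, as in bandit lower bounds (Auer et al., 2002). Write $a_{hc}(z)$ and $g_c(z)$ for the values at $\theta_c=z$.

Let $\nu$ be a median of $\theta_c$. Since $\Pr(\theta_c\ge\nu)\ge1/2$, we have $a_{hc}(\nu)\le2\mathbb Ea_{hc}$, and so

$$
\mathbb E[U_c\mathbf 1\{\theta_c\le\nu\}]\le2\sum_{h\text{ light}}x_h\mathbb Ea_{hc}. \tag{A.3}
$$

Now condition on $\theta_c=z>\nu$. Form a *shadow run* with the same internal randomness and the same other reliabilities, but with $\theta_c$ replaced by an independent draw from its prior conditioned on being at most $\nu$. This run has the law of the original run conditioned on an event of probability at least $1/2$. Its query set $A'$ therefore satisfies $\Pr(h\in A')\le2x_h$.

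Given both reliability vectors, couple the two answers at each $h$, independently over $h$, so that they differ with probability at most $a_{hc}(z)$. For labels this is possible because $\varphi$ is 1-Lipschitz. For the explaining expert, couple the firings monotonically. The answers then differ only if $c$ fires at reliability $z$, which has probability $1-e^{-w_{hc}z}\le a_{hc}(z)$.

If $A\ne A'$, the answers differ at some $h\in A'$. Given the reliabilities, the event $h\in A'$ is independent of the pair of answers at $h$. Thus $\Pr(A\ne A')\le2\sum_hx_ha_{hc}(z)$. Splitting according to whether $A=A'$ gives

$$
\mathbb E[U_c\mid\theta_c=z]\le2\sum_{h\text{ light}}x_ha_{hc}(z)+2\beta g_c(z)\min\Big\{1,\sum_hx_ha_{hc}(z)\Big\}.
$$

Average over $z>\nu$, add (A.3), and sum over $c$. By (A.1) and Lemma 1,

$$
\sum_c\mathbb EU_c\le4\beta P+8\beta^2F_\lambda(S_\lambda).
$$

Substituting into (A.2) proves the lemma. □

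### A.2. Proof of Lemma 3

The passive step yields at least $P/4$ by (4.1). Suppose line 2 finds $\lambda$, and write $S=S_\lambda$, $F=F_\lambda(S)$ and $V=\lambda Db\le F$. If $V<2048\rho P$, the passive step proves the second claim too. So assume

$$
V\ge2048\rho P. \tag{A.4}
$$

Let $R$ be the number of positives asked in lines 3 and 4. Below, "asked" refers only to these lines. We will use

$$
qF=V/\rho\le\lambda b,\qquad qd\le d/\rho\le\rho/D,\qquad \rho/D\ge1.
$$

**Step 1: Independent causes.** Given $\theta$, draw independent *sparks* $Z_{hc}\sim\mathrm{Bernoulli}(a_{hc}/2)$ for $h\in S$. Since $a_{hc}/2\le1-e^{-w_{hc}\theta_c}$, the probability of some spark at $h$ is at most $p_h$. We can therefore couple sparks and labels, independently over $h$ given $\theta$, so that any spark at $h$ forces $Y_h=+1$.

Let $E_c$ be the event that $c$ is enlisted and has a spark on some seed. On $E_c$, the cluster is active. Since $1-e^{-s/2}\ge\min\{1,s\}/3$,

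$$
\frac q3\min\Big\{1,\sum_{h\in S}a_{hc}\Big\}\le\Pr(E_c\mid\theta_c)\le q\min\Big\{1,\sum_{h\in S}a_{hc}\Big\}. \tag{A.5}
$$

The variables $G_c=g_c\mathbf 1_{E_c}$ are independent, and $\sum_c\mathbb EG_c\le qF\le\lambda b$.

**Step 2: Discarding small profits.** Put

$$
s_c=\sum_{h\in S\text{ light}}a_{hc},\qquad T_c=\lambda b+g_c .
$$

Call a value of $\theta_c$ *small* if $T_c<512(\rho/D)(1+P+s_c)$. By (A.4), $\lambda b\ge2048(\rho/D)P$. For a small value there are two cases.

- If $P\ge1$, then $g_c\le512\rho s_c$.
- If $P<1$, then no hypothesis is heavy, and $g_c\le512\rho(1+s_c)$.

In both cases $g_c\min\{1,\sum_{h\in S}a_{hc}\}\le1024\rho s_c$. Since $\sum_c\mathbb Es_c\le P$, small values contribute at most $1024\rho P\le F/2$ to $F$. By (A.5),

$$
\sum_c\mathbb E[G_c\mathbf 1\{\theta_c\text{ not small}\}]\ge\frac{qF}6=\frac V{6\rho}. \tag{A.6}
$$

**Step 3: Following up one cluster.** Fix $c$ and a value of $\theta_c$ that is not small, has $g_c>0$, and gives $E_c$ positive probability. Write $\Pr_c$ and $\mathbb E_c$ for conditioning on this value and on $E_c$. The reliabilities, sparks and enlistment coins of the other clusters keep their original joint law.

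Let $J$ be the prefix of $L_c$ on which $a_{hc}\ge\lambda+g_c/(2b)$. The rest of the list contributes at most $g_c/2$ to $g_c$, so

$$
\sum_{h\in J}a_{hc}\ge g_c/2.
$$

Put $r=T_c/(4b)$. Every $h\in J$ has $p_h\ge a_{hc}/2\ge r$, and in particular $r\le1/2$. We bound three bad events.

*(i) The number $M$ of active clusters exceeds $T_c/32$.* Condition further on the first seed, in a fixed order, at which $c$ has a spark. At earlier seeds, the absence of this spark can only lower the chance of a positive label. Later seeds are unaffected. Each other light seed is thus positive with probability at most $\mu_h+a_{hc}$, and each heavy seed with probability at most $1=m_h$. The expected number of positive seeds is at most $1+P+s_c$. Hence

$$
\mathbb E_cM\le1+qd(1+P+s_c)\le2(\rho/D)(1+P+s_c)\le T_c/256 .
$$

By Markov's inequality, (i) has probability at most $1/8$.

*(ii) $\sum_{c'\ne c}G_{c'}>8\lambda b$.* By Step 1, this has probability at most $1/8$.

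*(iii) The index of $c$ falls below $r/4$ while $J$ still has an unasked hypothesis.* Until $J$ is exhausted, each query made for $c$ is a previously unasked member of $J$. It is positive with probability at least $r$, given $\theta$, the sparks, the coins and the past answers. Since $1-r(1-e^{-2})\le e^{-r/2}$, the process

$$
\exp(rt_c/2-2k_c),
$$

stopped when $J$ is exhausted, is a supermartingale starting at one. An index below $r/4$ makes it exceed $e^{2-r/2}>4$. By the maximal inequality, (iii) has probability at most $1/4$.

With probability at least $1/2$, none of these events occurs. Suppose that none occurs and that $J$ is not entirely asked. Then line 4 runs for all $b$ steps, and $c$ is always eligible with index at least $r/4$. Every chosen cluster $c'$ had index at least $r/4$ just before its last step, so its final counters satisfy $t_{c'}\le4(k_{c'}+1)/r$. Summing over active clusters gives $b\le4(R+M)/r$. Therefore

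$$
R\ge T_c/16-M\ge T_c/32.
$$

It follows that at least one of these two events has $\Pr_c$-probability at least $1/4$:

- **(a)** all of $J$ is asked;
- **(b)** $R\ge T_c/32$ and $\sum_{c'}G_{c'}\le8T_c$.

**Step 4: Sharing the reward.** Give each cluster two nonnegative credits,

$$
W_c=\sum_{h\text{ asked}}\frac{a_{hc}}{1+X_h-a_{hc}},\qquad
W'_c=R\cdot\frac{G_c}{\sum_{c'}G_{c'}},
$$

with $0/0=0$. Since $1+X_h-a_{hc}\ge\max\{1,X_h\}$, (4.1) gives $\sum_cW_c\le2\sum_{h\text{ asked}}p_h$. Also $\sum_cW'_c\le R$. The expected total credit is thus at most $3\mathbb ER$.

Return to the conditioning of Step 3. Each $h\in J$ is light, so $\mathbb E_c[1+X_h-a_{hc}]\le2$. If (a) has probability at least $1/4$, Cauchy–Schwarz gives

$$
\mathbb E_c\Big[\frac{\mathbf 1_{(a)}}{1+X_h-a_{hc}}\Big]\ge\frac{(1/4)^2}{2}\quad(h\in J),
\qquad\text{so}\qquad\mathbb E_cW_c\ge\frac{g_c}{64}.
$$

If (b) has probability at least $1/4$, then $\mathbb E_cW'_c\ge g_c/1024$. In either case $\mathbb E_c[W_c+W'_c]\ge g_c/1024$. Removing the conditioning and summing over $c$ with (A.6),

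$$
3\,\mathbb ER\ge\frac1{1024}\cdot\frac V{6\rho}.
$$

Hence $\mathbb ER\ge V/(2^{15}\rho)$. □

### A.3. Proof of Theorem 6

Auxiliary notation in this subsection is local. We use the following result of Bellare et al. (1993), in the form given by Arora et al. (1997).

> For every constant $\gamma>1$, it is NP-hard, given a set system $(U,\mathcal S)$ and an integer $t\ge1$, to distinguish between two cases. **Yes:** some $t$ sets of $\mathcal S$ partition $U$. **No:** no collection of at most $\gamma t$ sets covers $U$.

Take $\gamma=10^{11}$ and assume $t\le|\mathcal S|$. Let $N=|U|+|\mathcal S|+1$, which we may assume is large. Let $B$ be the least power of two that is at least $N^{\lceil6/\varepsilon\rceil}$, so $B\ge N^{13}$. Write $B^2=2^k$. For large $N$ we have $k\le N/100$. Set

$$
M=N^4,\qquad L=\Big\lfloor\frac{B}{2(t+1)N}\Big\rfloor,\qquad \eta=\frac{10^4M}{L}.
$$

Then $B/L\le4(t+1)N$ and $6M\eta\le1/2$. Both links have slope between $1/2$ and $1$ on $[0,1/2]$.

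**Targets.** For each $u\in\mathbb F_2^k$, create a *target* cluster with $\theta_u\sim\mathrm{Bernoulli}(B^{-2})$. It votes with weight one for $B$ private hypotheses, and it is *on* if $\theta_u=1$. The *address* is $s=\sum_u\theta_uu\in\mathbb F_2^k$.

**Vaults.** For each $e\in U$, create $k$ clusters whose reliabilities are fair bits, forming a pad $r_e\in\mathbb F_2^k$. Each $S\in\mathcal S$ has a *vault* with content $\sum_{e\in S}r_e$. A *master vault* has content $s+\sum_{e\in U}r_e$.

Contents are stored by secret sharing with linear codes (Massey, 1993). Choose a random binary linear code of length $k+N$ and dimension $\lfloor(k+N)/2\rfloor$. The binary entropy of $1/10$ is less than $1/2$. A union bound therefore shows that, with probability $1-o(1)$, the code and its dual both have distance greater than $N/10$. Assume this holds. Any set of at most $N/10$ coordinates of a random codeword is then uniformly distributed.

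For each vault, use at most $N$ new fair-bit clusters to choose, by a linear map, a uniform codeword whose first $k$ coordinates are the content. Its other $N$ coordinates are the vault's *shares*. They have two properties:

- any set of at most $N/25$ shares is uniform, whatever the content;
- the content can be recovered from all $N$ shares despite $N/25$ errors, since $N/10-k>2N/25$.

**Meters.** Each share is the parity of some set $J$ of binary reliabilities. Its *meter* consists of $L$ identical hypotheses. Each receives weight $\eta$ from every cluster in $J$ and from one further cluster, belonging to this meter alone, whose reliability is uniform on $\{2M,2M+2,\dots,4M-2\}$.

The meter's *level* $v$ is the sum of these reliabilities. Its parity is the share, and each of its hypotheses is true with probability $\varphi(\eta v)$. There are at most $N^2$ meters.

The instance has polynomial size and $d\le2B^2$. Except with probability at most $1/N!$, at most $N$ targets are on. In that case each sum over $J$ is at most $N^2$, and all levels lie in $[2M,6M]$.

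**Yes instances.** Query all meters of the master vault and of the $t$ vaults in the partition. This takes at most $B/2$ queries. With probability at least $1/e$, exactly one target is on, and $s$ is its name. Condition on any such $\theta$.

Consecutive levels have success probabilities at least $\eta/2$ apart. By Chebyshev's inequality, the empirical frequency of a meter identifies its level except with probability

$$
\frac{6M\eta/L}{(\eta/4)^2}<0.01 .
$$

These errors are independent. Hence all $t+1$ contents are recovered with probability $1-e^{-\Omega(N)}$, and their sum is $s$. Querying $B/2$ private hypotheses of target $s$ shows that $\mathsf{OPT}(B)=\Omega(B)$.

**No instances.** We show that every policy has yield $O(N^{10})$.

*Idealizing the meters.* In the *ideal experiment*, given the binary reliabilities, each level is independently uniform among the $M+N^2$ integers in $[2M,4M+2N^2-1]$ whose parity is the share. When at most $N$ targets are on, the true conditional probability of any vector of levels is at most $(1+N^2/M)^{N^2}\le e$ times its ideal probability. The true yield is therefore at most $e$ times the ideal yield, plus $B/N!$.

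In the ideal experiment, meters contribute at most $6M\eta B=O(N^{10})$. It remains to bound the contribution of the targets.

*A short look reveals little.* The hypotheses of a meter are exchangeable, so assume they are queried in order. Let $Q_0$ and $Q_1$ be the laws of its first $L_0=\lfloor10^{-8}L\rfloor$ answers when the share is $0$ or $1$.

Pair each even level $v$ with $v+1$. The two success probabilities lie in $[M\eta,1/2]$ and differ by at most $\eta$. The Kullback–Leibler divergence of one answer is thus at most $2\eta/M$. By Pinsker's inequality and convexity, $Q_0$ and $Q_1$ are within total variation distance $\sqrt{L_0\eta/M}\le0.01$. So we can write $Q_i=0.99\,Q+0.01\,Q'_i$ for a common law $Q$.

We may therefore generate a meter's answers from its share and independent private randomness, which declares the meter *leaky* with probability $0.01$. If the meter is not leaky, its first $L_0$ answers do not depend on the share. Except with probability $e^{-\Omega(N)}$, each vault has at most $N/50$ leaky meters.

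*The address stays hidden.* Fix private randomness with this property. Also fix the policy's coins, the target reliabilities and the labels of the targets' private hypotheses. The run is now a deterministic decision tree over the shares. It needs to read a share only if the meter is leaky or is queried more than $L_0$ times.

On a given branch, call a vault *open* if more than $N/25$ of its shares are read. Opening a vault costs at least $(N/50)\cdot10^{-8}L$ queries. The number of open vaults is thus at most

$$
5\cdot10^9\,\frac B{NL}\le2\cdot10^{10}(t+1)\le\gamma t .
$$

Some element $e^*\in U$ therefore belongs to no set whose vault is open.

The shares read from unopened vaults are uniform and independent of all contents. Among the open vaults, the substitution $r_{e^*}\mapsto r_{e^*}+s$ affects at most the master vault, from which it removes $s$. This substitution preserves the law of the pads. Each branch consequently has the same probability as it would if the master vault stored only $\sum_er_e$.

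In that modified experiment, the meters are independent of the targets. The policy visits at most $B$ targets, so it meets one that is on with probability at most $B\cdot B^{-2}$. Its yield from targets is then at most one. The excluded event adds at most $Be^{-\Omega(N)}=o(1)$. This proves the bound $O(N^{10})$.

**Conclusion of the reduction.** On a Yes instance, the assumed policy has yield

$$
\Omega(B/d^{1/2-\varepsilon})=\Omega(B^{2\varepsilon})=\Omega(N^{12}).
$$

On a No instance it has yield $O(N^{10})$. The model can be sampled in polynomial time up to exponentially small error, and the reward of a run lies in $[0,B]$. Averaging polynomially many simulated runs therefore distinguishes the two cases with high probability, so $\mathsf{NP}\subseteq\mathsf{BPP}$. □
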